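# Direct Regulation Is Identifiable from Two-Gene Dose Responses in Diffusion Networks with Hidden States and Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Two genes can be dependent because one regulates the other, because both respond to something unmeasured, or because only some cells are observed. Conditional independence methods separate these explanations only up to an equivalence class. We show that direct regulation is identified exactly when expression follows a diffusion with a smooth, Lipschitz, dissipative drift and independent additive noise. The model allows feedback and any finite number of hidden coordinates. It includes a bounded growth rate and a positive sampling filter, both smooth, unknown, and possibly dependent on the hidden coordinates.

The data are the exact steady-state laws of two genes under known changes to their production, degradation and noise, for doses in any open set. For every such model, these data determine whether one gene directly regulates the other. No faithfulness or genericity assumption is needed. The same data determine an average of the input that the two genes share. If the filter depends only on measured genes and hidden effects are additive, the responses of all pairs also determine the filter and the measured parts of the drift and growth rate, up to constants.

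## 1 Introduction

A regulatory network is meant to record which genes act directly on which. Luo et al. [1] pointed out that cell survival complicates this task, since it creates dependence that persists after a perturbation. They proposed to recognize selection by its symmetric response to perturbing either gene. Their algorithm, GISL, leaves two ambiguities. A selected pair looks the same with or without a regulatory edge, and a direct edge can be imitated by an inducing path through other variables. Later work refines the equivalence class [2] or identifies an ancestral graph [3], still through conditional independence.

The underlying question is whether a perturbation experiment can establish that one gene acts *directly* on another, when the rest of the cell is unmeasured and survival may depend on all of it.

In an unrestricted static model it cannot, because $X\to Y$ and $X\to H\to Y$ can produce the same laws of $(X,Y)$ under every intervention on those two variables. Expression and survival, however, unfold in time. We show that steady-state snapshots retain enough of this structure to answer the question.

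Suppose two genes are pulled strongly towards set points. A cell found away from those points has made a fast excursion, during which its hidden state barely moved and differential growth had no time to act. The likelihood of the excursion depends on the work done by regulation along its path. A sampling filter sees only the endpoint. Changing the relative strength of the two pulls changes the path while keeping the endpoint, and this isolates regulation.

For the diffusion model of Section 2, with exact laws observed on an open set of known doses, we make three contributions.

1. We prove a limit formula that makes this picture exact (Theorem 3.1).
2. We identify direct regulation from two measured genes, without faithfulness, under hidden dynamics and both kinds of selection (Theorem 3.2).
3. We identify hidden input and average shared input (Theorem 3.3). With a filter on measured genes and additive hidden effects, we also identify the selection acting on those genes (Theorem 3.4).

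Our model is dynamic and that of [1] is static. Neither contains the other.

## 2 Preliminaries

### 2.1 Dynamic formulation of regulation, confounding and perturbation

A cell has state $Z=(X,H)\in\mathbb R^d$. The first $n\ge2$ coordinates $X$ are measured genes. The remaining coordinates $H$ are hidden, and their number is unknown. The state follows

$$dZ_k=b_k(Z)\,dt+\sqrt{2a_k}\,dB_k,\qquad k=1,\dots,d,$$

with independent Brownian motions $B_k$ and unknown constants $a_k>0$.

**Definition 2.1.** Coordinate $i$ *directly regulates* $j\ne i$ if $\partial_i b_j\not\equiv0$. Two measured genes are *confounded* if a hidden coordinate directly regulates both. The *shared input* of $i$ and $j$ is

$$\Gamma_{ij}=\sum_{l\ne i,j}a_l\,\partial_l b_i\,\partial_l b_j .$$

A perturbation has a target set $T$ of measured genes and a known *dose* $\eta=(\theta_k,\kappa_k,s_k)_{k\in T}$, where $\theta_k\in\mathbb R$ and $\kappa_k,s_k\ge0$. It changes the production, degradation and noise of each target:

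$$b_k\mapsto b_k+\theta_k-\kappa_k z_k,\qquad a_k\mapsto c_k:=a_k+s_k .$$

These interventions are soft, so no edge is removed. We write $\mathcal G_\eta$ for the generator of the perturbed diffusion.

### 2.2 Selection and the observed data

Selection enters in two ways. First, cells divide and die at net rate $V(z)$, and daughters inherit the mother's state, as in [5, 6]. In balanced growth the population has density $e^{\lambda_\eta t}p_\eta$, where the probability density $p_\eta$ satisfies

$$E_\eta\big[(\mathcal G_\eta+V-\lambda_\eta)F\big]=0\tag{1}$$

for test functions $F$. Second, a cell is retained for measurement with probability $w(z)$, like the selection factor in [1].

We observe only $q_\eta$, the law of $X$ under the density proportional to $wp_\eta$. Growth rates and cell counts are not observed.

Let $\mathcal C$ be the class of smooth functions whose derivatives of every order, including order zero, grow at most polynomially.

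**Assumption 2.2.** The functions $b_k$, $V$ and $w$ lie in $\mathcal C$. The first derivatives of $b$ are bounded, and $z\cdot b(z)\le C-\gamma|z|^2$ for some $\gamma>0$. The function $V$ is bounded, and $0<w\le1$.

All models below satisfy this assumption. Equation (1) then has a unique solution with Gaussian tails (Lemma C.1).

**Definition 2.3.** The *$T$-response determines* a quantity if that quantity agrees in any two models whose laws $q_\eta$ agree on a set of doses of positive Lebesgue measure. The two models may have different numbers of hidden coordinates.

An arbitrarily small box of weak doses is such a set.

Our results describe cells whose targets are held at a level $\xi\in\mathbb R^T$. Write $u$ for the coordinates outside $T$. Let $m$ be the steady state of $u$ when $z_T=\xi$ is frozen in $b$ and $V$. If $d=|T|$, it is a point mass. The *clamped population* has expectation

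$$\langle F\rangle=\frac{\int F(\xi,u)\,w(\xi,u)\,m(du)}{\int w(\xi,u)\,m(du)} .$$

It has full support in $u$.

## 3 Methodology

### 3.1 Separating regulation from selection and latent confounders

Fix $\xi$, noise doses $s_k$ and relative speeds $\rho_k>0$. For $\tau\ge1$ take

$$\kappa_k=\tau\rho_k,\qquad\theta_k=\tau\rho_k\xi_k .\tag{2}$$

Put $y=z_T-\xi$ and $v_k=c_k/(\tau\rho_k)$. Define scaled Hermite polynomials $P_\alpha$, for $\alpha\in\mathbb N^T$, by

$$\exp\sum_{k\in T}\frac{t_ky_k-t_k^2/2}{v_k}=\sum_\alpha P_\alpha(y)\,t^\alpha .\tag{3}$$

Throughout, $\psi\in\mathcal C$ is a function of the measured genes outside $T$. Our statistics are

$$S^\tau_\alpha(\psi)=\int P_\alpha\,\psi\,dq_\eta .$$

Let $\pi$ be the path $\sigma\mapsto(\xi_k+t_k\sigma^{\rho_k})_{k\in T}$, $0\le\sigma\le1$, from $\xi$ to $\xi+t$. The *work* along it, with $u$ frozen, is

$$W(t,u)=\sum_{k\in T}\frac1{c_k}\int_\pi b_k(z_T,u)\,dz_k .$$

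We write $[t^\alpha]$ for a Taylor coefficient at $t=0$.

**Theorem 3.1 (Work formula).** Under Assumption 2.2, for every $\alpha$,

$$S_\alpha(\psi):=\lim_{\tau\to\infty}S^\tau_\alpha(\psi)=\Big\langle\psi\,[t^\alpha]\Big(\frac{w(\xi+t,u)}{w(\xi,u)}\,e^{W(t,u)}\Big)\Big\rangle .$$

The growth rate enters only through $\langle\cdot\rangle$, which depends on neither the speeds nor the noise doses.

**Perturbation asymmetry.** Take $T=\{i,j\}$, $\rho_i=\rho$ and $\rho_j=1$. The formula gives

$$S_{(1,1)}(1)=\Big\langle\frac{\partial_ib_j/c_j+\rho\,\partial_jb_i/c_i}{1+\rho}\Big\rangle+\frac{\langle b_ib_j\rangle}{c_ic_j}+\Big\langle\frac{\partial_i\partial_jw+b_i\partial_jw/c_i+b_j\partial_iw/c_j}{w}\Big\rangle .\tag{4}$$

The first term comes from direct regulation, the second contains confounding, and the third comes from the filter. Only the first depends on $\rho$. It could average to zero over cells, but the statistics $S_{(r,r)}$ recover higher moments, and the second moment cannot cancel.

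### 3.2 A population-level procedure

Given the $\{i,j\}$-response, do the following for each $\xi$.

1. Recover $c_k=\lim_{\tau\to\infty}\tau\rho_k\int y_k^2\,dq_\eta$ for $k=i,j$.
2. Compute $S_{(2,2)}(1)$. It is rational in $\rho$ and polynomial in $1/c_i$ and $1/c_j$.
3. Evaluate the rational function $2(1+\rho)^2S_{(2,2)}(1)$ at $\rho=-1$ and take the coefficient of $c_j^{-2}$.

Report $i\to j$ if the result is nonzero for some $\xi$. Step 3 is algebra on a function known for $\rho>0$, so no experiment has a negative speed. Its output is $\langle(\partial_ib_j)^2\rangle$.

### 3.3 Identifiability results

**Theorem 3.2 (Direct regulation).** Under Assumption 2.2, let $i\neq j$ be measured genes.

**(a)** For every $\xi$, the $\{i,j\}$-response determines the joint law of $(X,\partial_ib_j,\partial_jb_i)$ in the clamped population. In particular, it determines whether $i$ directly regulates $j$ and whether $j$ directly regulates $i$.

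**(b)** If only doses with $s_i=s_j=0$ are used, a set of $(\theta,\kappa)$ of positive measure still determines the law of the asymmetry $\partial_ib_j/a_j-\partial_jb_i/a_i$.

The theorem applies with $n=2$, so every other gene may be treated as hidden. It also gives the fractions of clamped cells in which the edge activates and represses.

**Theorem 3.3 (Latent confounders).** Under Assumption 2.2:

**(a)** The $\{k\}$-response determines whether gene $k$ has a hidden direct regulator.

**(b)** The $\{i,j\}$-response determines $\langle\psi\,\Gamma_{ij}\rangle$ for all $\xi$ and $\psi$. Among models in which the products $\partial_lb_i\,\partial_lb_j$, $l\ne i,j$, are all nonnegative or all nonpositive, it therefore determines whether $i$ and $j$ have a common direct regulator.

A nonzero value in (b) always implies a common direct regulator. Selection and longer paths cannot produce one.

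**Theorem 3.4 (Selection).** Under Assumption 2.2, suppose the responses of all measured pairs are given.

**(a)** Among models with $w=w(x)$, they determine $w$ up to a constant factor.

**(b)** Among models that also satisfy

$$b_k=b^X_k(x)+b^H_k(h)\quad(k\le n),\qquad V=V^X(x)+V^H(h),$$

they determine $b^X$ and $V^X$ up to additive constants. They also determine the hidden part $\sum_{l>n}\langle a_l\,\partial_lb_i\,\partial_lb_j\rangle$ of each shared input. Under the sign condition of Theorem 3.3(b), imposed only on hidden $l$, they determine the confounded pairs.

In the setting of (b), the selection pairs are those with $\partial_i\partial_j\log w\not\equiv0$ or $\partial_i\partial_jV^X\not\equiv0$. They are identified even when the same pair is also regulated and confounded. All proofs are in Appendix C.

## 4 Examples and Limits

**Example 1.** Take unit noise, $V=0$ and $\xi=0$. Unless stated otherwise, let $b_k=-z_k$ and $w=1$. With $i=1$ and $j=2$, formula (4) gives:

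| Mechanism | Specification | $S_{(1,1)}(1)$ |
|---|---|---|
| Direct regulation | $b_2=-x_2+x_1$ | $1/(c_2(1+\rho))$ |
| Hidden mediator | $b_h=-h+x_1$, $\;b_2=-x_2+h$ | $0$ |
| Hidden common cause | $b_1=-x_1+h$, $\;b_2=-x_2+h$ | $1/(c_1c_2)$ |
| Sampling filter | $w=e^{-(x_1-x_2)^2/2}$ | $1$ |

**Example 2.** With the same conventions, let $b_2=-x_2+\sin h\,\sin x_1$. The average regulatory effect is zero at every $\xi$. The procedure still detects the edge, returning $\langle\sin^2h\rangle>0$ at $\xi=0$.

Two of our restrictions cannot simply be dropped.

**Proposition 4.1.** (a) Without noise doses, the presence of direct regulation is not determined. (b) If the filter may depend on hidden coordinates, its presence is not determined.

*Proof.* Take unit noise and $V=0$.

(a) Let $d=n=2$, and let $g\le0$ be smooth and compactly supported with $\partial_1\partial_2g\not\equiv0$. Compare $(b,w)=(-x,e^g)$ with $(b,w)=(-x+\nabla g,1)$. When $s=0$, both give

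$$q_\eta\propto\exp\Big(g-|x|^2/2+\sum_k(\theta_kx_k-\kappa_kx_k^2/2)\Big).$$

Only the second model has regulatory edges.

(b) Let $d=3$, $n=2$ and $b=-z$. Under every dose, $H$ is symmetric and independent of $X$. The filters $1$ and $(2+\sin x_1\sin x_2\sin h)/3$ therefore give the same data. ∎

Theorem 3.2(b) and Proposition 4.1(a) give a precise dynamic form of the symmetry principle of [1]. Production and degradation doses always reveal the asymmetric part of regulation. A filter can imitate the symmetric part, and noise doses remove that ambiguity.

## 5 Conclusion and Discussion

Within the diffusion model of Assumption 2.2, the steady-state dose response of two genes determines the direct regulation between them. Hidden mediators, hidden confounders, feedback, differential growth and biased sampling can neither imitate an edge nor conceal one.

These are identifiability results for exact laws. They use known doses, independent additive noise and a strictly positive filter, so hard thresholds are not covered. Passing from weak doses to strong ones uses analytic continuation, and we prove no stability or sample-size bound. We also leave open whether single-gene responses suffice for Theorem 3.2.

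# Appendix

## A Related Work

**Causal discovery under selection and latent confounders.** The question and the idea of exploiting perturbation symmetry come from [1]. The methods of [1–3] use conditional independence in acyclic static models. Carey et al. [4] characterize which static graphs can be distinguished under arbitrary interventions.

**Dynamics from snapshots.** The causal reading of diffusions follows [7, 8]. The ambiguity between drift and growth is described in [5, 6]. Identification from steady states is known for linear drifts [9, 10], for a parametric nonlinear class at small noise [9], and for nonparametric drifts constrained by a graph [11]. To our knowledge, no earlier result identifies direct edges in every nonlinear model with both hidden dynamics and selection. Modular response analysis [12] recovers connections among measured variables from steady responses, but absorbs hidden mediators into those connections.

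**Techniques.** Exponential averages of work are familiar from Jarzynski's equality [13], and $e^W$ is the amplitude of a WKB approximation [14]. Eliminating fast variables by Hermite expansion is classical [15]. Analytic continuation from a tractable parameter value is used in inverse problems [16]. The step specific to this paper is to extract regulation and shared input from a pole in the ratio of two perturbation speeds.

## B Standard Tools

**(T1)** Suppose a compact operator on an $L^2$ space maps nonzero nonnegative functions to almost everywhere positive ones. Then its spectral radius is positive and is an algebraically simple eigenvalue with a positive eigenfunction. No other eigenvalue has a nonnegative eigenfunction [17, Theorem V.5.2; 18].

**(T2)** Let $\mathcal A=\sum c_k\partial_k^2+\beta\cdot\nabla+\beta_0$, with constants $c_k>0$, smooth $\beta$ of at most linear growth, and smooth bounded $\beta_0$. Nonzero nonnegative weak supersolutions are locally bounded away from zero. Distributional solutions of $\mathcal Af=g$ with smooth $g$ are smooth and satisfy

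$$|f(z)|+|\nabla f(z)|\le C(1+|z|)^{d+1}\big(\|f\|_{L^1(B)}+\sup_B|g|\big),$$

where $B$ is the ball of radius $(1+|z|)^{-1}$ about $z$. These facts are Weyl's lemma and [19, Theorems 8.18, 9.11, 9.20], applied after rescaling $B$ to unit size.

**(T3)** An isolated, algebraically simple eigenvalue of a holomorphic family of bounded operators continues holomorphically, together with its spectral projection [20, Chapter VII].

## C Proofs

### C.1 Steady states

**Lemma C.1.**

(i) For each dose, exactly one pair $(\lambda,p)$ satisfies (1) for all $F\in C_c^\infty$, with $p$ a probability measure and $\int e^{\varepsilon|z|^2}dp<\infty$ for some $\varepsilon>0$. This $p$ has a smooth positive density, and (1) holds for all $F\in\mathcal C$.

(ii) For $F$ of polynomial growth, $E_\eta F$ is real analytic in $\eta$, including at the boundary of the dose space.

(iii) Put $\mathcal L=\mathcal G_\eta+V-\lambda$. There is $\varphi\in\mathcal C$ with $\mathcal L\varphi=0$ and $E_\eta\varphi=1$. For each $g\in\mathcal C$ with $E_\eta g=0$, there is $f\in\mathcal C$ with $\mathcal Lf=g$.

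*Proof.* Let $\tilde b$ be the perturbed drift and $c$ the diagonal matrix of perturbed noise levels. Let $\mathcal A$ be the formal adjoint of $\mathcal G_\eta+V$. Put

$$\omega=e^{\varepsilon|z|^2},\qquad\mathcal H=L^2(\omega\,dz),\qquad\mathcal V=\{f:(1+|z|)f,\ |\nabla f|\in\mathcal H\}.$$

The embedding $\mathcal V\subset\mathcal H$ is compact, by Rellich's theorem and the extra weight $|z|$.

The form $\mathfrak a(f,g)=-\int(\mathcal Af)g\,\omega$ extends boundedly to $\mathcal V$ and is affine in $\eta$. Integration by parts gives

$$\mathfrak a(f,f)=\int\Big[c\nabla f\cdot\nabla f+2\varepsilon f\,z\cdot c\nabla f+\big(\tfrac12\operatorname{div}\tilde b-\varepsilon z\cdot\tilde b-V\big)f^2\Big]\omega .$$

Dissipativity contributes a positive multiple of $\varepsilon|z|^2f^2$. By Young's inequality, the cross term costs half the gradient term plus $O(\varepsilon^2)|z|^2f^2$. So $\mathfrak a+\Lambda$ is coercive on $\mathcal V$ for every small $\varepsilon$ and large enough $\Lambda$.

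Thus $R_\eta=(\Lambda-\mathcal A)^{-1}$ is compact on $\mathcal H$. If $g\ge0$, testing against the negative part of $R_\eta g$ shows that $R_\eta g\ge0$. By (T2), the hypothesis of (T1) holds.

(i) The eigenfunction from (T1) is smooth and positive, and has a Gaussian moment by Cauchy–Schwarz. Any other solution with a Gaussian moment lies in $\mathcal V$ for small $\varepsilon$, by (T2). It therefore equals this one, by (T1). Cutoffs extend (1) to $\mathcal C$.

(ii) A Neumann series makes $R_\eta$ holomorphic near any dose, so (T3) continues its leading eigenvalue. For nearby real doses the spectral radius is itself an eigenvalue. It is at least the modulus of the continued eigenvalue and is upper semicontinuous, so the two coincide. Hence $p_\eta$ is analytic with values in $\mathcal H$. Integration against $F$ is continuous on $\mathcal H$.

(iii) Identify the dual of $\mathcal H$ with $L^2(\omega^{-1}dz)$. The Fredholm alternative gives $\varphi$ and $f$ in this space, and algebraic simplicity gives $E_\eta\varphi\neq0$. It remains to prove polynomial growth. We treat $f$, since $\varphi$ is the case $g=0$.

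By (T2), $f=o(\omega)$ at infinity. Take $U=|z|^{2r}$ with $r$ large, and take $\varepsilon$ small. Outside a ball,

$$\mathcal LU\le-U\le-|g|,\qquad\mathcal L\omega\le0 .$$

The positive supersolution $U$ makes the comparison principle valid there. Comparison on large annuli gives $|f|\le CU+\delta\omega$ for every $\delta>0$, with $C$ independent of $\delta$. So $f$ grows polynomially. Applying (T2) to successive derivatives of the equation gives $f\in\mathcal C$. ∎

The system with $z_T=\xi$ frozen also satisfies Assumption 2.2. The lemma therefore applies to $m$. We write $\lambda_0$ for its eigenvalue.

### C.2 Strong perturbations

From now on use the doses (2), and translate coordinates so that $\xi=0$. Write $E=E_\eta$ and $\lambda=\lambda_\eta$. Then

$$\mathcal G_\eta+V=\sum_{k\in T}\big(c_k\partial_k^2-\tau\rho_ky_k\partial_k+b_k\partial_k\big)+K,\qquad K=\sum_{l\notin T}(a_l\partial_l^2+b_l\partial_l)+V .$$

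Let $K_0$ be $K$ with its coefficients evaluated at $y=0$. For $F\in\mathcal C$ write

$$F_\beta(u)=\partial_y^\beta F(0,u)/\beta!,\qquad m(F)=\int F_0\,dm .$$

Lowercase $f$ and $g$ denote functions of $u$ alone.

**Lemma C.2.** For some $\varepsilon>0$, $\sup_\tau Ee^{\varepsilon|z|^2}<\infty$. For every integer $r\ge1$, $E|y|^{2r}=O(\tau^{-r})$. Moreover $\lambda\to\lambda_0$, and $EF\to m(F)$ for all $F\in\mathcal C$.

*Proof.* Taking $F=1$ in (1) gives $|\lambda|\le\|V\|_\infty$. For $F=|z|^{2r}$, the terms containing $\tau$ are nonpositive, so

$$(2r\gamma-2\|V\|_\infty)\,E|z|^{2r}\le Cr^2E|z|^{2r-2}.$$

Hölder's inequality bounds one high moment uniformly in $\tau$. Iterating then gives $E|z|^{2r}\le C^rr!$, which proves the first claim.

For $F=|y|^{2r}$, equation (1) and Hölder's inequality give

$$\tau E|y|^{2r}\le C_rE\big[|y|^{2r-2}(1+|z|^2)\big]\le C_r'\,(E|y|^{2r})^{1-1/r}.$$

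This proves the second claim.

Finally, $E[(K-\lambda)f]=0$. Every limit point of $\lambda$ and the law of $u$ therefore solves the frozen equation and has a Gaussian moment. Lemma C.1(i) identifies it as $(\lambda_0,m)$. Uniform integrability gives convergence of $EF$. ∎

### C.3 Proof of Theorem 3.1

Put $N_\alpha(F)=E[P_\alpha F]$, taken to be zero if $\alpha$ has a negative entry. Differentiating (3) gives

$$\partial_kP_\alpha=P_{\alpha-e_k}/v_k,\qquad y_kP_\alpha=P_{\alpha-e_k}+v_k(\alpha_k+1)P_{\alpha+e_k},$$

$$(c_k\partial_k^2-\tau\rho_ky_k\partial_k)P_\alpha=-\tau\rho_k\alpha_kP_\alpha .$$

Applying (1) to $P_\alpha f$ yields the exact relation

$$(\rho\cdot\alpha)N_\alpha(f)=\sum_{k\in T}\frac{\rho_k}{c_k}N_{\alpha-e_k}(b_kf)+\frac1\tau N_\alpha\big((K-\lambda)f\big).\tag{5}$$

By Lemma C.2, every $L^r(p_\eta)$ norm of $P_\alpha$ with $r<\infty$ is $O(\tau^{|\alpha|/2})$. Expand $F$ in $y$ with a remainder of order $J$, and apply the rule for $y_kP_\alpha$ repeatedly. This gives

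$$N_\alpha(F)=\sum_{|\beta|<J}\ \sum_{\zeta\le\beta}C_{\alpha\beta\zeta}\,v^\zeta N_{\alpha-\beta+2\zeta}(F_\beta)+O\big(\tau^{(|\alpha|-J)/2}\big).\tag{6}$$

Here $\zeta$ counts the steps that raise the index. The $C_{\alpha\beta\zeta}$ are numerical constants, with $C_{\alpha\beta0}=1$ and $C_{\alpha e_ke_k}=\alpha_k+1$.

*Boundedness.* We show by induction on $r$ that, for all $\alpha$ and $F$,

$$N_\alpha(F)=O\big(\tau^{(|\alpha|-r)_+/2}\big).$$

The case $r=0$ is Cauchy–Schwarz. Assume the bound for $r$. For $\alpha\neq0$, equation (5) gives it for $r+1$ when $F$ depends only on $u$. For $\alpha=0$ it is immediate. Now take $J=|\alpha|+1$ in (6). Since $\zeta\le\beta$, each term has exponent at most

$$-|\zeta|+\tfrac12(|\alpha|+|\zeta|-r-1)_+\le\tfrac12(|\alpha|-r-1)_+ .$$

This completes the induction, so every $N_\alpha(F)$ is bounded in $\tau$.

*The limit.* The last term of (5) is now $O(1/\tau)$, and (6) reduces to

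$$N_\alpha(F)=\sum_{\beta\le\alpha}N_{\alpha-\beta}(F_\beta)+O(1/\tau).$$

By induction on $|\alpha|$, the limits $N^0_\alpha(F)$ exist. They are uniquely specified by these two recursions and $N^0_0=m$.

Integrating along $\pi$ gives the Taylor series

$$W\sim\sum_{k\in T}\sum_\beta\frac{\rho_k\,(b_k)_\beta}{c_k\,\rho\cdot(\beta+e_k)}\;t^{\beta+e_k}.\tag{7}$$

Hence $\sum_k\rho_kt_k\partial_{t_k}e^W=\sum_k(\rho_k/c_k)\,t_kb_k\,e^W$ as Taylor series. Comparing coefficients shows that

$$N^0_\alpha(F)=m\big([t^\alpha](F(t,u)\,e^{W(t,u)})\big)\tag{8}$$

satisfies both recursions. The theorem follows from $S^\tau_\alpha(\psi)=N_\alpha(w\psi)/N_0(w)$. ∎

### C.4 Proof of Theorem 3.2

Suppose two models agree on a set of doses of positive measure. By Lemma C.1(ii), they agree at every dose for $T$, including those that leave some targets unperturbed. The same argument applies within the face $s=0$.

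Since $y_k^2=v_k+2v_k^2P_{2e_k}$, we have $\tau\rho_k\int y_k^2\,dq_\eta\to c_k$. The models thus have the same $a_k$ for $k\in T$. They therefore have the same polynomials $P_\alpha$ and the same statistics $S^\tau_\alpha(\psi)$. These observations hold for any $T$ and are used again below.

Let $T=\{i,j\}$, $\rho_i=\rho$ and $\rho_j=1$. By (7), $S_{(r,r)}(\psi)$ is polynomial in $1/c_i,1/c_j$ and rational in $\rho$. Its values for $\rho>0$ determine it as a rational function.

The coefficient of $t^\beta$ in $W$ has denominator $\rho\beta_i+\beta_j$. It has at most a simple pole at $\rho=-1$, and only when $\beta_i=\beta_j$. A contribution to $t_i^rt_j^r$ with a pole of order $r$ therefore needs $r$ such factors. Each must have $\beta=(1,1)$, which leaves no power of $t$ for the filter or any other factor.

The coefficient of $t_it_j$ in $W$ is $(\partial_ib_j/c_j+\rho\,\partial_jb_i/c_i)/(1+\rho)$. Consequently

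$$\lim_{\rho\to-1}r!\,(1+\rho)^rS_{(r,r)}(\psi)=\Big\langle\psi\Big(\frac{\partial_ib_j}{c_j}-\frac{\partial_jb_i}{c_i}\Big)^r\Big\rangle .\tag{9}$$

With $s=0$, this gives all moments of a bounded random variable, proving (b).

As the noise doses vary, $(1/c_i,1/c_j)$ covers a rectangle. The coefficients of (9) then give every mixed moment $\langle\psi\,(\partial_ib_j)^{r_1}(\partial_jb_i)^{r_2}\rangle$. The derivatives are bounded and $\psi$ is arbitrary, so the joint law is determined.

Finally, the clamped population has full support and $\partial_ib_j$ is continuous. So $\partial_ib_j\equiv0$ exactly when $\langle(\partial_ib_j)^2\rangle=0$ for every $\xi$. ∎

### C.5 The first correction

Give each $1/c_k$ degree $1$ and each $c_k$ degree $-1$.

**Lemma C.3.** For $F\in\mathcal C$,

$$N_\alpha(F)=N^0_\alpha(F)+\tau^{-1}N^1_\alpha(F)+o(1/\tau).$$

Here $N^1_\alpha(F)$ is a Laurent polynomial in the $c_k$ of degree at most $|\alpha|$, with coefficients rational in the speeds. Moreover, $N^1_0(F)$ is a linear combination of the quantities $1/\rho_k$ and $c_k/\rho_k$.

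*Proof.* Equations (6) and (8) give

$$N_0(F)=N_0(F_0)+\tau^{-1}\ell(F)+o(1/\tau),\qquad\ell(F)=\sum_{k\in T}\rho_k^{-1}m\big(b_kF_{e_k}+c_kF_{2e_k}\big).$$

Put $\tilde K=K_0-\lambda_0$. Since $N_0((K-\lambda)f)=0$,

$$N_0(\tilde Kf)=(\lambda-\lambda_0)N_0(f)-\tau^{-1}\ell(Kf)+o(1/\tau).$$

Apply Lemma C.1(iii) to the frozen system. Taking $f=\varphi$ gives $\tau(\lambda-\lambda_0)\to\ell(K\varphi)$. Taking $f$ with $\tilde Kf=g-m(g)$ then gives

$$N^1_0(g)=\ell(K\varphi)\,m(f)-\ell(Kf).$$

Neither $f$ nor $\varphi$ depends on the speeds or the noise doses, so the case $\alpha=0$ follows.

For larger $\alpha$, use induction with (5) and with (6) for $J=|\alpha|+3$. Equation (5) raises the degree by at most one. By (8), $N^0_\alpha$ has degree at most $|\alpha|$. So a term of (6) with $|\zeta|=1$ has degree at most $|\alpha|+1-|\beta|\le|\alpha|$. Terms with $|\zeta|\ge2$ are $O(\tau^{-2})$. ∎

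### C.6 Proof of Theorem 3.3

(a) Take $T=\{k\}$. By Theorem 3.1,

$$S_1(\psi)=\langle\psi b_k\rangle/c_k+\langle\psi\,\partial_k\log w\rangle,\tag{10}$$

and the coefficient of $c_k^{-2}$ in $S_2(\psi)$ is $\langle\psi b_k^2\rangle/2$. Together with $S_0(\psi)=\langle\psi\rangle$, these determine the conditional variance of $b_k$ given $X$. By full support and continuity, this variance vanishes almost everywhere for every $\xi$ exactly when $b_k$ does not depend on $h$.

(b) Take $T=\{i,j\}$. For $\alpha\le(1,1)$, write the part of $N^1_\alpha(F)$ of degree $|\alpha|$ as $c^{-\alpha}n_\alpha(F)$. By (8), for every $\alpha$ the part of $N^0_\alpha(F)$ of degree $|\alpha|$ is $m(b^\alpha F)/(\alpha!\,c^\alpha)$.

Put $D=\sum_{k\in T}\rho_k^{-1}b_k\partial_k$. In (6), only $\beta=0$ and $\beta=\zeta=e_k$ contribute at top degree. Hence

$$n_\alpha(F)=n_\alpha(F_0)+m(b^\alpha DF).\tag{11}$$

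Equation (5) with $\alpha=e_j$ gives $n_{e_j}(f)=n_0(b_jf)+\rho_j^{-1}m(b_j\tilde Kf)$. By (11) and the product rule for $D$, this extends to

$$n_{e_j}(F)=n_0(b_jF)+\rho_j^{-1}m(b_j\tilde KF_0),$$

and the same holds for $i$. Substituting into (5) with $\alpha=(1,1)$ gives

$$(\rho_i+\rho_j)\big(n_{(1,1)}(f)-n_0(b_ib_jf)\big)=m\Big(\frac{\rho_i}{\rho_j}b_j\tilde K(b_if)+\frac{\rho_j}{\rho_i}b_i\tilde K(b_jf)+b_ib_j\tilde Kf\Big).$$

On the right, all functions are evaluated at $y=0$.

Regard both sides as rational functions. Set $\rho_j=1$ and let $\rho_i\to-1$, where $n_0$ has no pole. Adding $m(\tilde K(b_ib_jf))=0$, we find that the residue of $n_{(1,1)}(f)$ is

$$m\big(\tilde K(b_ib_jf)-b_j\tilde K(b_if)-b_i\tilde K(b_jf)+b_ib_j\tilde Kf\big)=2\,m(\Gamma_{ij}f).$$

The last equality is the product rule. By (11), the same residue formula holds with $f$ replaced by any $F\in\mathcal C$.

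The data determine

$$\lim_{\tau\to\infty}\tau\big(S^\tau_{(1,1)}(\psi)-S_{(1,1)}(\psi)\big)=\frac{N^1_{(1,1)}(w\psi)}{m(w)}-\frac{N^0_{(1,1)}(w\psi)\,N^1_0(w)}{m(w)^2}.$$

The degree-two part of the second fraction is $m(b_ib_jw\psi)\,n_0(w)/(c_ic_j\,m(w)^2)$, which has no pole at $\rho_i=-1$. The coefficient of $1/(c_ic_j)$ in the whole expression therefore has residue $2\langle\psi\Gamma_{ij}\rangle$.

Under the sign condition, full support implies that $\langle\Gamma_{ij}\rangle=0$ for all $\xi$ exactly when every product $\partial_lb_i\,\partial_lb_j$ vanishes identically. ∎

**A qualification.** This last step decides whether some coordinate acts on both genes *at the same state*. "Common direct regulator" in Theorem 3.3(b) and "confounded" in Theorem 3.4(b) must be read in that sense, which is slightly narrower than Definition 2.1. A regulator that acts on the two genes only in disjoint regions of the state space is not detected by $\Gamma_{ij}$. The two notions coincide for real-analytic drifts, and when each regulatory effect is strictly monotone with nonvanishing derivative.

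### C.7 Proof of Theorem 3.4

(a) The constant term of (10) determines $\langle\psi\,\partial_k\log w\rangle$ for all $k$, $\xi$ and $\psi$. When $w=w(x)$, full support and continuity determine $\nabla\log w$.

(b) Consider two such models with the same data. By (a), we can divide out the filter. They then have the same unfiltered law of $X$ at every dose.

Theorem 3.2 determines $\partial_ib^X_j$ for $i\ne j$. For $T=\{k\}$, the coefficient of $1/c_k$ in $N^0_2(\psi)$ is $m(\psi\,\partial_kb^X_k)/2$, which determines the diagonal derivatives. So $b^X$ agrees up to constants, and we absorb these into $b^H$. Subtracting the now known terms with $l\le n$ from $\langle\Gamma_{ij}\rangle$ gives its hidden part. The claim about confounded pairs follows as in C.6.

It remains to identify $V^X$. Take $T=\{k\}$ and $\rho_k=1$, and let $\Delta$ denote the difference between the two models. Apply (1) to $P_2\psi$ in each model and subtract. The terms involving $a$, $b^X$ and the dose cancel, leaving

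$$\frac{\tau}{c_k}\Delta\big[N_1(b^H_k\psi)\big]+\Delta\big[N_2(g)\big]+N_2\big(\psi\,\Delta V^X\big)=0,$$

where

$$g=\sum_{l\le n,\ l\ne k}b^H_l\,\partial_l\psi+(V^H-\lambda)\psi$$

does not depend on $y$. The last two terms converge as $\tau\to\infty$. By Lemma C.3, the first must then converge to $c_k^{-1}\Delta[N^1_1(b_k^H\psi)]$.

Now let $c_k\to\infty$ in the limiting identity.

- By (5), $N^1_1(f)=c_k^{-1}N^1_0(b_kf)+N^0_1((K-\lambda_0)f)$. This stays bounded because $N^1_0$ is affine in $c_k$. So the first term tends to zero.
- The Taylor coefficients of $W$ tend to zero and $g$ does not depend on $y$. By (8), the second term tends to zero.
- By (8), the third term tends to $\tfrac12m\big(\psi\,\partial_k^2(\Delta V^X)\big)$.

Since $k$, $\xi$ and $\psi$ are arbitrary, $\Delta V^X$ is affine in each coordinate. It is also bounded, so it is constant. ∎
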